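# One Inequality for the Coherence Barrier: Ranking, Uniqueness, and Sharpness

Claude

*Autonomous unpublished manuscript*

## Abstract

A Mixture-of-Experts (MoE) router scores experts one at a time, although the selected experts act together. The coherence barrier theorem of Su and Liu (2026) gives a condition under which the $k$ highest scores nevertheless identify the unique best set of experts. Its proof, like its classical counterparts, uses three estimates: one on the true support, one off it, and one for uniqueness. We prove the full theorem from a single observation: subtracting $(1+\mu)\mathbf I$ from the Gram matrix leaves every entry in $[-\mu,\mu]$, where $\mu$ is the coherence. Applying this matrix to the true coefficients gives the ranking, and applying it to a difference of solutions gives uniqueness. The proof invokes no outside result. It also works under a weaker hypothesis, which we show is sharp for every coefficient vector.

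## 1 Introduction

Sparse MoE layers save computation by sending each token to only $k$ experts (Shazeer et al., 2017). Su and Liu (2026) model the choice of these experts as Sparse Subset Selection (SSS), which is NP-hard in general (Natarajan, 1995). Their central guarantee is Theorem 5.3, the **coherence barrier**: Top-$k$ selection solves SSS exactly when the smallest coefficient of the target outweighs expert overlap and score error. This is the theorem we reprove.

Both halves of it have a history in compressed sensing. The ranking half is the guarantee for one-step thresholding (Elad, 2010, Ch. 4; Foucart and Rauhut, 2013, Ch. 5), and a noisy version appears in Ben-Haim et al. (2010, Theorem 4). It is usually proved by bounding correlations from below on the support and from above off it. The uniqueness half is the coherence bound of Donoho and Elad (2003) and Gribonval and Nielsen (2003), which takes a further estimate on Gram submatrices or null vectors. This division suggests two questions:

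***Can one estimate do the work of all three?***

***If so, what recovery condition does that estimate really need?***

We answer the first question by shifting the diagonal of the Gram matrix, after which diagonal and off-diagonal entries obey the same bound. The resulting inequality treats all experts alike, and the theorem follows from **two substitutions** into it. For the second question, the inequality leads to a condition on the $\ell_1$ norm of the coefficients. This condition is weaker than that of Su and Liu and is **sharp for every coefficient vector**.

The inequality itself is not new. Its restriction to null vectors is used by Gribonval and Nielsen (2003), and the normalization by $1+\mu$ appears in the study of $\ell_1$ minimization by Juditsky and Nemirovski (2011). It is one triangle inequality away from the point-query bound of Nelson et al. (2012, Lemma 2). The closest relative of our condition is in Herzet et al. (2016, Lemma 4), where the same expression, with the largest coefficient in place of the smallest, certifies one step of orthogonal matching pursuit. Our contribution is the derivation of the whole theorem from this one inequality, together with the matching converse.

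## 2 Preliminaries

This section fixes the setting, which is that of Su and Liu (2026, Section 5).

### 2.1 Sparse Subset Selection

Let $\mathbf E=[\mathbf e_1,\dots,\mathbf e_E]\in\mathbb R^{d\times E}$ have columns of Euclidean norm one, and let $1\le k<E$. The SSS problem for a target $\mathbf y\in\mathbb R^d$ is

$$
\min_{\|\boldsymbol\alpha\|_0\le k}\ \|\mathbf y-\mathbf E\boldsymbol\alpha\|_2^2,
$$

where $\|\boldsymbol\alpha\|_0$ is the number of nonzero coordinates. For a set $\mathcal S$ of experts, $\mathcal L(\mathcal S)$ is the minimum of the same objective over vectors supported in $\mathcal S$. An *optimal support of size $k$* minimizes $\mathcal L$ among $k$-element sets.

### 2.2 Coherence and Router Scores

**Definition 2.1 (Mutual Coherence).** The coherence of $\mathbf E$ is $\mu:=\max_{i\ne j}|\mathbf e_i^\top\mathbf e_j|$.

Given scores $\mathbf s\in\mathbb R^E$, the router selects the set $\mathcal S_G$ of indices of the $k$ largest, with ties broken by a fixed rule. The score error is

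$$
\varepsilon:=\max_i\big|\,s_i-|\mathbf e_i^\top\mathbf y|\,\big|.
$$

Except in Theorem 4.1, the target is $\mathbf y=\mathbf E\boldsymbol\alpha^0$, where the support $\mathcal S_0$ of $\boldsymbol\alpha^0$ has exactly $k$ elements. We write $\alpha_{\min}$ and $\alpha_{\max}$ for the least and greatest values of $|\alpha_i^0|$ on $\mathcal S_0$.

## 3 The Coherence Barrier: From Three Estimates to One

This section states the recovery theorem, compares its proof with earlier ones, and shows that the weakened hypothesis is best possible.

### 3.1 Recovery Through a Diagonal Shift

**Theorem 3.1 (Support Recovery).** *Suppose that*

$$
\alpha_{\min}>(2k-1)\mu\,\alpha_{\max}+2\varepsilon, \tag{1}
$$

*or, more generally, that*

$$
(1+\mu)\,\alpha_{\min}>2\big(\mu\|\boldsymbol\alpha^0\|_1+\varepsilon\big). \tag{2}
$$

*Then $\mathcal S_G=\mathcal S_0$, this set has $\mathcal L(\mathcal S_G)=0$, and it is the only optimal support of size $k$. Furthermore, $\boldsymbol\alpha^0$ is the only minimizer of SSS.*

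*Proof.* See Appendix A. ∎

Under (1), this is Theorem 5.3 of Su and Liu with all of its conclusions. The idea is that the whole score vector is uniformly close to $\big((1+\mu)|\alpha_i^0|\big)_i$. Condition (2) says that the error is less than half the gap between the zero and nonzero entries of that vector.

The factor $1+\mu$ is the largest $t$ for which all entries of $\mathbf E^\top\mathbf E-t\mathbf I$ lie in $[-\mu,\mu]$. With the obvious choice $t=1$, the same argument would give $2k$ in place of $2k-1$ in (1).

### 3.2 What the Shift Removes

Table 1 compares three routes to the theorem. The middle column is the shortest assembly of published arguments that we know. It combines the textbook thresholding proof with the null-vector bound of Gribonval and Nielsen (2003).

| Task | Su and Liu, Appendix G | Classical arguments | Appendix A |
|---|---|---|---|
| Scores on $\mathcal S_0$ | Isolate the diagonal term and bound below | Same | Inequality (3) at $\boldsymbol\alpha^0$ |
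| Scores off $\mathcal S_0$ | Expand again and bound above | Same | Covered by that substitution |
| Uniqueness | Bound a quadratic form using pairwise AM–GM | Estimate a coordinate of a null vector | Inequality (3) at $\boldsymbol\alpha-\boldsymbol\alpha^0$ |
| Coherence estimates proved | Three | Three | One |

*Table 1: The estimates used in each proof.*

The one remaining estimate is the bound on a matrix–vector product by the largest matrix entry. It needs no sparsity assumption, no splitting of a sum, and no quadratic form or eigenvalue.

### 3.3 The Exact Location of the Barrier

Conditions (1) and (2) agree when the nonzero coefficients have equal magnitudes, but they can differ considerably otherwise. Take $k=8$, $\varepsilon=0$, and coefficients $(1,\dots,1,4)$. Then (1) requires $\mu<1/60$, while (2) requires only $\mu<1/21$. The next result shows that no further gain is available from $\boldsymbol\alpha^0$ and bounds on $\mu$ and $\varepsilon$ alone.

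**Theorem 3.2 (Sharpness for Every Coefficient Vector).** *Fix $\boldsymbol\alpha^0\in\mathbb R^E$ with exactly $k$ nonzero entries, where $1\le k<E$. Let $\bar\mu\in[0,1]$ and $\bar\varepsilon\ge0$ satisfy*

$$
(1+\bar\mu)\,\alpha_{\min}\le2\big(\bar\mu\|\boldsymbol\alpha^0\|_1+\bar\varepsilon\big).
$$

*Then there are a unit-column dictionary $\mathbf E\in\mathbb R^{E\times E}$ of coherence at most $\bar\mu$ and scores of error $\bar\varepsilon$ for $\mathbf y=\mathbf E\boldsymbol\alpha^0$ such that $s_j\ge s_i$ for some $i\in\mathcal S_0$ and $j\notin\mathcal S_0$. If the displayed inequality is strict, then $s_j>s_i$, so $\mathcal S_G\ne\mathcal S_0$ under every tie-breaking rule.*

*Proof.* See Appendix B. ∎

The construction uses equiangular vectors, the standard extremal examples for coherence conditions (Tropp, 2004; Herzet et al., 2016). It plays no part in the proof of Theorem 3.1.

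## 4 Orthogonality: From Small Coherence to None

For completeness, this section records the two orthogonality results of Su and Liu (2026, Theorem 6.1 and Corollary 6.2). The arguments are standard, and we claim no novelty for them.

### 4.1 Orthonormal Experts

**Theorem 4.1 (Arbitrary Targets).** *Let $\mathbf E^\top\mathbf E=\mathbf I$, let $\mathbf y\in\mathbb R^d$ be arbitrary, and let $1\le k\le E$. Any set of $k$ indices with the largest values of $|\mathbf e_i^\top\mathbf y|$ is an optimal support of size $k$.*

*Proof.* See Appendix C. ∎

### 4.2 A Small Orthogonality Penalty

Let $\mathcal L_{o,\mathrm{all}}:=\sum_{i\ne j}(\mathbf e_i^\top\mathbf e_j)^2$, with the sum taken over ordered pairs.

**Corollary 4.2 (Recovery from the Penalty).** *The conclusions of Theorem 3.1 hold whenever*

$$
\alpha_{\min}>(2k-1)\alpha_{\max}\sqrt{\mathcal L_{o,\mathrm{all}}/2}+2\varepsilon.
$$

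*Proof.* See Appendix D. ∎

## 5 Conclusion and Discussion

### 5.1 Conclusion

The ranking and uniqueness parts of the coherence barrier theorem both follow from one entrywise bound on the shifted Gram matrix. This replaces three estimates by one and yields the sharp worst-case condition (2).

### 5.2 Discussion

Condition (2) shows that interference is governed by the total coefficient mass $\|\boldsymbol\alpha^0\|_1$. A single dominant expert is therefore less harmful than (1) suggests. The proof also supplies an explicit cutoff: the true experts are exactly those with scores above $\mu\|\boldsymbol\alpha^0\|_1+\varepsilon$.

## Limitations and Future Work

The classical proofs were already elementary, so the simplification consists of fewer steps built from a known inequality. Theorem 3.1 keeps the original assumptions of unit columns, free linear coefficients, and an exactly sparse target. Theorem 3.2 uses dimension $d=E$ and concerns the worst case. It leaves room for better guarantees in restricted dimension or for the dictionaries of trained models.

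## References

Ben-Haim, Z., Eldar, Y. C., and Elad, M. Coherence-based performance guarantees for estimating a sparse vector under random noise. *IEEE Trans. Signal Process.*, 58(10), 2010. arXiv:0903.4579.

Donoho, D. L. and Elad, M. Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization. *Proc. Natl. Acad. Sci. USA*, 100(5), 2003.

Elad, M. *Sparse and Redundant Representations*. Springer, 2010.

Foucart, S. and Rauhut, H. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

Gribonval, R. and Nielsen, M. Sparse representations in unions of bases. *IEEE Trans. Inform. Theory*, 49(12), 2003.

Herzet, C., Drémeau, A., and Soussen, C. Relaxed recovery conditions for OMP/OLS by exploiting both coherence and decay. *IEEE Trans. Inform. Theory*, 62(1), 2016. arXiv:1401.7533.

Juditsky, A. and Nemirovski, A. On verifiable sufficient conditions for sparse signal recovery via $\ell_1$ minimization. *Math. Program.*, 127, 2011. arXiv:0809.2650.

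Natarajan, B. K. Sparse approximate solutions to linear systems. *SIAM J. Comput.*, 24(2), 1995.

Nelson, J., Nguyễn, H. L., and Woodruff, D. P. On deterministic sketching and streaming for sparse recovery and norm estimation. arXiv:1206.5725, 2012.

Shazeer, N., et al. Outrageously large neural networks: The sparsely-gated mixture-of-experts layer. *ICLR*, 2017.

Su, Y. and Liu, Y. Towards a unified theory of MoE: Variational inference, entropy, and orthogonality. arXiv:2601.03577, 2026.

Tropp, J. A. Greed is good: Algorithmic results for sparse approximation. *IEEE Trans. Inform. Theory*, 50(10), 2004.

## A Proof of Theorem 3.1

*Proof.* Condition (1) implies (2): add $\mu\alpha_{\min}$ to both sides and use $\alpha_{\min}+(2k-1)\alpha_{\max}\ge2\|\boldsymbol\alpha^0\|_1$. So assume (2).

Every entry of $\mathbf E^\top\mathbf E-(1+\mu)\mathbf I$ lies in $[-\mu,\mu]$, the diagonal entries being $-\mu$. Hence

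$$
\big\|\mathbf E^\top\mathbf E\mathbf h-(1+\mu)\mathbf h\big\|_\infty\le\mu\|\mathbf h\|_1
\qquad\text{for all }\mathbf h\in\mathbb R^E. \tag{3}
$$

*Ranking.* Take $\mathbf h=\boldsymbol\alpha^0$. By (3), each score $s_i$ is within $r:=\mu\|\boldsymbol\alpha^0\|_1+\varepsilon$ of $(1+\mu)|\alpha_i^0|$. The latter is $0$ off $\mathcal S_0$, and by (2) it exceeds $2r$ on $\mathcal S_0$. Thus $s_i>r$ exactly when $i\in\mathcal S_0$, so $\mathcal S_G=\mathcal S_0$.

*Uniqueness.* Take $\mathbf h=\boldsymbol\alpha-\boldsymbol\alpha^0$, where $\mathbf E\boldsymbol\alpha=\mathbf y$ and $\|\boldsymbol\alpha\|_0\le k$. Then $\mathbf E\mathbf h=\mathbf 0$ and $\|\mathbf h\|_0\le2k$, so (3) gives

$$
(1+\mu)\|\mathbf h\|_\infty\le\mu\|\mathbf h\|_1\le2k\mu\|\mathbf h\|_\infty.
$$

But $1+\mu>2k\mu$, by (2) and $\|\boldsymbol\alpha^0\|_1\ge k\alpha_{\min}$. Therefore $\mathbf h=\mathbf 0$.

So $\boldsymbol\alpha^0$ is the only feasible vector with zero residual, and hence the only minimizer of SSS. A $k$-element set therefore has zero loss exactly when it contains $\mathcal S_0$, that is, when it equals $\mathcal S_0$. ∎

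## B Proof of Theorem 3.2

*Proof.* Put $A:=\|\boldsymbol\alpha^0\|_1$ and $\mu:=\min\{\bar\mu,\alpha_{\min}/A\}$. Since $A\ge k\alpha_{\min}$, we have $\mu\le1/k$. Choose $i\in\mathcal S_0$ with $|\alpha_i^0|=\alpha_{\min}$, choose any $j\notin\mathcal S_0$, and let $\mathcal T:=\mathcal S_0\cup\{j\}$. Define $\boldsymbol\sigma\in\{\pm1\}^{\mathcal T}$ by $\sigma_\ell=\operatorname{sign}(\alpha_\ell^0)$ on $\mathcal S_0$ and $\sigma_j=1$.

Let $\mathbf G$ be the block-diagonal matrix equal to $(1+\mu)\mathbf I-\mu\boldsymbol\sigma\boldsymbol\sigma^\top$ on $\mathcal T$ and to the identity on the remaining indices. Its diagonal entries are $1$, and its eigenvalues lie in $\{1+\mu,\,1-k\mu,\,1\}$, so it is positive semidefinite. Hence $\mathbf E:=\mathbf G^{1/2}$ has unit columns and coherence $\mu\le\bar\mu$.

For $\ell\in\mathcal T$,

$$
\mathbf e_\ell^\top\mathbf y=(\mathbf G\boldsymbol\alpha^0)_\ell=\sigma_\ell\big((1+\mu)|\alpha_\ell^0|-\mu A\big).
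$$

Since $\mu A\le\alpha_{\min}$, this gives

$$
|\mathbf e_i^\top\mathbf y|=(1+\mu)\alpha_{\min}-\mu A,
\qquad
|\mathbf e_j^\top\mathbf y|=\mu A.
$$

Start from the exact scores $|\mathbf e_\ell^\top\mathbf y|$, lower the $i$-th by $\bar\varepsilon$, and raise the $j$-th by $\bar\varepsilon$. The resulting scores have error $\bar\varepsilon$, and

$$
s_i-s_j=(1+\mu)\alpha_{\min}-2(\mu A+\bar\varepsilon).
$$

If $\mu=\bar\mu$, this is nonpositive by hypothesis, and negative when the hypothesis is strict. Otherwise $\mu=\alpha_{\min}/A<\bar\mu\le1$, and the difference equals $(\mu-1)\alpha_{\min}-2\bar\varepsilon<0$. ∎

## C Proof of Theorem 4.1

*Proof.* Let $\mathbf b:=\mathbf E^\top\mathbf y$. The vector $\mathbf y-\mathbf E\mathbf b$ is orthogonal to every column of $\mathbf E$, so

$$
\|\mathbf y-\mathbf E\boldsymbol\alpha\|_2^2=\|\mathbf y-\mathbf E\mathbf b\|_2^2+\|\mathbf b-\boldsymbol\alpha\|_2^2.
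$$

Thus $\mathcal L(\mathcal S)=\|\mathbf y-\mathbf E\mathbf b\|_2^2+\sum_{i\notin\mathcal S}b_i^2$. Among $k$-element sets, this is least when $\mathcal S$ indexes the $k$ largest $|b_i|$. ∎

## D Proof of Corollary 4.2

*Proof.* A pair attaining the coherence is counted twice in $\mathcal L_{o,\mathrm{all}}$, so $\mu\le\sqrt{\mathcal L_{o,\mathrm{all}}/2}$. The hypothesis therefore implies (1), and Theorem 3.1 applies. ∎
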